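\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist{nolistsep}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Generative diffusion models in infinite volume\\ and the Bernoulli property of totally positive fields}
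\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the backward process of a diffusion model for infinite-dimensional targets that need not have a density with respect to any Gaussian measure. The targets are stationary fields on $\Z^d$ whose marginals differ from totally positive (MTP$_2$) laws by a subextensive relative entropy. They include all translation-invariant Gibbs states of bounded attractive spin systems, at all temperatures. We prove that the value generated at a site is a function of the driving noise and of one number, the posterior mean that survives infinite noising. Three properties of such a target are therefore equivalent: having completely positive entropy, being a factor of i.i.d., and being a per-site Wasserstein limit of diffusion samplers with finitely many steps and finite range. For connected attractive interactions, ergodicity alone suffices. Thus every ergodic Gibbs state is Bernoulli, and a single score generates all of them, the state being selected by the mean of the initial Gaussian.

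The proofs rest on a Lipschitz bound for the denoiser along coupled trajectories. It follows from the submodularity of the action associated with the viscous Hamilton--Jacobi equation.
\end{abstract}

\section{Introduction}

A diffusion model adds noise to the data and generates new samples by running the noising process backward \cite{ho,song}. In finite dimension, two facts make this work. The forward process forgets the data, so the backward process can start from a Gaussian. The backward equation has a strong solution, so the sample is determined by the noise fed into it. In infinite dimension neither fact is automatic.

Wang and Wang \cite{ww}, following \cite{pid}, prove Wasserstein bounds that survive the passage to infinite dimension. Their noise is of trace class, and their target has density $e^h$ with respect to a Gaussian measure, with bounds on the first two derivatives of $h$. This makes the score globally Lipschitz. It excludes data that are non-Gaussian in each of infinitely many coordinates. Already in the product example that motivates their infinite-dimensional theory \cite[Appendix B.1]{ww}, the bound on $\nabla h$ is the square root of the dimension. Large textures and lattice fields are of this kind, and their coordinates also interact. Such a field may be critical, or it may be one of several coexisting phases.

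\textbf{In this work}, the Gaussian reference measure is replaced by a \emph{totally positive} one, and $h$ only has to be of lower order than the volume on average. For stationary targets of this kind we determine what becomes of the two facts above. The forward process may retain a field $f$ of zero entropy, which we call the \emph{phase}. The sample is then given by
\[
X_i=\varphi(f_i,\theta^iW),\qquad i\in\Z^d,
\]
where $W$ is the noise of the backward process, $\theta^i$ is the shift, and $\varphi$ is nondecreasing in its first argument (Theorem~\ref{thm:structure}). This yields a necessary and sufficient condition for convergence of samplers of finite range. It also has consequences in ergodic theory whose statements do not involve diffusion models. Table~\ref{tab} compares the results with earlier ones.

\begin{table}[t]
\caption{Earlier results and ours. Here $n$ is the number of coordinates and $N$ the number of steps.}
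\label{tab}
\centering\small
\begin{tabular}{@{}p{5.2cm}p{6.6cm}p{3.2cm}@{}}
\toprule
Target & Conclusion & Result\\
\midrule
Gaussian tail, trace-class noise & $\mathcal W_2$ bound free of $n$ & \cite{ww}\\
Integrable Lipschitz bound on the score & per-site $\mathcal W_2$ bound free of $n$ & \cite{koike,steph}\\
Bounded second moment & $\tilde\Theta(\sqrt n)$ score queries in total variation & \cite{xp,ccc}\\
Maximal and minimal states of monotone systems & factor of i.i.d. & \cite{hjl,hs}\\
Totally positive bulk, Ass.~\ref{ass:tp} & factor of i.i.d.\ iff completely positive entropy; then $N$ is free of $n$ & This work: Thm.~\ref{thm:sampler}, Cor.~\ref{cor:equiv}\\
Every ergodic state of a connected attractive interaction & factor of i.i.d., determined by its mean; $N$ is free of $n$ & This work: Thm.~\ref{thm:gibbs}\\
\bottomrule
\end{tabular}
\end{table}

We measure error by the squared Wasserstein-2 distance \emph{per site}. In a cube with $n$ sites this amounts to the noise covariance $C=I/n$, which has unit trace. It is also the real-valued analogue of Ornstein's $\bar d$ distance.

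\paragraph{Related work} ~~

\underline{Complexity bounds}
The bounds of \cite{ww} have been extended to scores whose one-sided Lipschitz constant is integrable in time \cite{koike,steph}, and to log-concave targets \cite{koike}. The first condition implies a logarithmic Sobolev inequality \cite{koike}. It therefore cannot hold uniformly in the volume when the susceptibility is infinite. For general targets the number of score queries needed in total variation is $\tilde\Theta(\sqrt n)$ \cite{xp,ccc}. Diffusion models near criticality have been studied for a Gaussian field theory in \cite{delbono} and numerically in \cite{tan}.

\underline{Factors of i.i.d.}
A stationary field is a factor of i.i.d.\ if it is a shift-equivariant function of an i.i.d.\ field. On $\Z^d$ this is equivalent to being isomorphic to a Bernoulli shift, and it implies completely positive entropy \cite{ow}. The converse of the last implication fails, even for Markov random fields \cite{hoffman}. Ornstein and Weiss showed that the plus state of the Ising model is Bernoulli. Monotone coupling from the past gives the same for the maximal and minimal states of other monotone systems \cite{hjl,hs}. That method starts from an extreme configuration and does not reach intermediate states, such as the zero phase of the Blume--Capel model at coexistence. We know of no earlier general result for such states. For convex gradient interactions, Sheffield \cite{sheffield} obtains extremality and ordering of ergodic states by cluster swapping.

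\underline{Stochastic localization and lattice methods}
We use the description of the backward process as stochastic localization \cite{eldan,ams}. The idea of obtaining a factor of i.i.d.\ from a strong solution of this process is due to Nam, Sly and Zhang \cite{nsz}, who treat the Ising model on trees. Couplings of localization processes are used to prove monotonicity inequalities in \cite{akv}. Exchanging two competitors for their maximum and minimum is classical in Aubry--Mather theory \cite{moser}, and it is applied to controlled diffusions in \cite{dffn}. We combine this exchange with F\"ollmer's entropy bound \cite{follmer,lehec}.

\medskip
\textbf{Our contributions are as follows.}
\begin{itemize}
\item We show that the denoiser of a totally positive law is $1/t$-Lipschitz in mean along two trajectories with common noise, up to a term controlled by their actions (Theorem~\ref{thm:lip}). This is the constant that holds pointwise for log-concave laws.
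\item We prove the representation $X_i=\varphi(f_i,\theta^iW)$. We deduce that completely positive entropy implies the Bernoulli property in this class, and that it characterizes convergence of samplers of finite range (Corollary~\ref{cor:equiv}).
\item We prove that the phase cannot vary across interacting sites (Theorem~\ref{thm:cross}). Hence the ergodic Gibbs states of a connected attractive system are all Bernoulli and form a chain indexed by their means (Theorem~\ref{thm:gibbs}). Posterior sampling from pointwise observations is covered as well (Theorem~\ref{thm:bayes}).
\end{itemize}

\section{Preliminaries}

\subsection{Background and Setting}

\paragraph{General notations}
We write $\Lambda$ for a cube centered at the origin of $\Z^d$, $n=|\Lambda|$ for its volume, and $x_\Lambda$ for the restriction of a field $x$. The shift is $(\theta^ix)_k=x_{k+i}$. The order $\le$ and the operations $\vee$, $\wedge$, $(\cdot)_+$ act coordinatewise. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $\|\cdot\|_1$, and $\one$ is the all-ones vector. For a bounded stationary field $\xi$, we write $\bar\xi$ for the $L^2$ limit of its averages over cubes.

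A law on $[0,1]^\Lambda$ is \emph{totally positive} if it has a density $g$ with respect to some product measure such that
\[
g(x\vee x')\,g(x\wedge x')\ge g(x)\,g(x')\quad\text{for all }x,x'.
\]
Multiplying $g$ by functions of single coordinates preserves this property. By the FKG inequality \cite{fkg,kr}, bounded nondecreasing functions have nonnegative covariance under a totally positive law.

\begin{assumption}\label{ass:stat}
The target $X=(X_i)_{i\in\Z^d}$ takes values in $[0,1]$, and its law $\mu$ is shift invariant.
\end{assumption}

\begin{assumption}[Totally positive bulk]\label{ass:tp}
Along some sequence of cubes $\Lambda\uparrow\Z^d$ there are totally positive laws $\nu_\Lambda$ on $[0,1]^\Lambda$ such that the marginals $\mu_\Lambda$ satisfy
\[
\KL(\mu_\Lambda\,\|\,\nu_\Lambda)=o(n).
\]
\end{assumption}

Equivalently, $\mu_\Lambda=e^{h}\nu_\Lambda$ with $\E h(X_\Lambda)=o(n)$. Limits in $\Lambda$ are taken along this sequence. A real-valued field can be mapped into $(0,1)$ by an increasing homeomorphism, which affects neither Assumption~\ref{ass:tp} nor the property of being a factor of i.i.d.

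\paragraph{Forward and backward processes}
Let $B=(B_i)$ be independent Brownian motions, independent of $X$, and set
\[
Y(t)=tX+B(t).
\]
With $t=1/(e^r-1)$, the field $Y(t)/\sqrt{t(1+t)}$ is the Ornstein--Uhlenbeck forward process of \cite{ww} at time $r$, with unit noise at each site. So increasing $t$ is the generative direction, $t\downarrow0$ is the infinite horizon, and $X=\lim_{t\to\infty}Y(t)/t$. Let $\F_t=\sigma(Y(s):s\le t)$, and define
\begin{equation}\label{eq:backward}
M(t)=\E[X\mid\F_t],\qquad f=\lim_{t\downarrow0}M(t),\qquad Y(t)=\int_0^tM(s)\,ds+W(t).
\end{equation}
We take a left-continuous version of $M$. The limit $f=\E[X\mid\F_{0+}]$ exists by backward martingale convergence. The last equation is the backward SDE, and it defines $W$. By L\'evy's characterization the $W_i$ are independent Brownian motions for the filtration $(\F_{t+})$. In particular $W$ is independent of $f$.

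We call $f$ the \emph{phase}, and we call the target \emph{pure} if $f_0$ is almost surely constant. In that case $f_i=\E X_0$ for all $i$. We also set
\[
\omega(t)=\E|M_0(t)-f_0|,
\]
which is nondecreasing, at most $1$, and tends to $0$ as $t\downarrow 0$.

\begin{proposition}\label{prop:phase}
Under Assumption~\ref{ass:stat}, the phase $f$ is measurable with respect to the tail $\sigma$-field of $X$, up to null sets, and $\bar f=\bar X$. For every $a$, the field $(1\{f_i>a\})_i$ has zero entropy per site.
\end{proposition}

The proof is in Appendix~\ref{app:phase}.

\subsection{Foundational Ideas based on the Action Functional}

Fix a totally positive law $\nu$ on $[0,1]^n$ and put
\[
u(t,y)=\log\int\exp\Big(\langle y,x\rangle-\frac t2|x|^2\Big)\nu(dx),\qquad m=\nabla u,\qquad \Sigma=\nabla^2u.
\]
If $\xi\sim\nu$, then $t\xi+B(t)$ has law $p_t=e^{u(t,\cdot)}\N(0,tI)$. The \emph{denoiser} $m$ and the matrix $\Sigma$ are the posterior mean and covariance of $\xi$, and the score of $p_t$ is $m(t,y)-y/t$. The potential solves the viscous Hamilton--Jacobi equation
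\begin{equation}\label{eq:vhj}
\partial_tu+\tfrac12\Delta u+\tfrac12|\nabla u|^2=0,\qquad u(0,0)=0.
\end{equation}
The analysis in \cite{ww} bounds the norm of the Hessian. Here that norm can be of order $n$, and we use the signs of the entries instead. Every posterior is totally positive, so $\Sigma_{ik}\ge0$ for all $i,k$. Hence
\begin{equation}\label{eq:order}
y\le y'\ \Rightarrow\ m(t,y)\le m(t,y'),\qquad u(t,y\vee y')+u(t,y\wedge y')\ge u(t,y)+u(t,y').
\end{equation}

Let $W$ be an $n$-dimensional Brownian motion in some filtration. A \emph{trajectory} is a process $Z(t)=W(t)+\int_0^tD(s)\,ds$ with a bounded progressive drift $D$. Its \emph{action} is
\begin{equation}\label{eq:action}
\J_Z(t):=\frac12\E\int_0^t|D(s)-m(s,Z(s))|^2ds=\frac12\E\int_0^t|D(s)|^2ds-\E\,u(t,Z(t)),
\end{equation}
where the equality is It\^o's formula with \eqref{eq:vhj}. Girsanov's theorem and data processing give F\"ollmer's bound $\KL(\Law Z(t)\,\|\,\N(0,tI))\le\frac12\E\int_0^t|D|^2ds$. Subtracting $\E u(t,Z(t))$ from both sides yields
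\begin{equation}\label{eq:entropy}
\KL(\Law Z(t)\,\|\,p_t)\le\J_Z(t).
\end{equation}
Two trajectories with the same noise have a Lipschitz difference. Passing to their maximum and minimum therefore only swaps their drifts, and by \eqref{eq:order} it cannot increase the total action. All our results come from this observation.

\section{Results}

Section~\ref{sec:lip} states the finite-dimensional estimate. Section~\ref{sec:main} contains the representation of the backward process and the convergence theory. Sections~\ref{sec:gibbs} and~\ref{sec:bayes} apply them to Gibbs states and to Bayesian inverse problems. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Lipschitz Bound along Trajectories}\label{sec:lip}

\begin{theorem}\label{thm:lip}
Let $\nu$ be totally positive on $[0,1]^n$, and let $Z,Z'$ be trajectories driven by the same Brownian motion. For every $t>0$,
\begin{equation}\label{eq:lip}
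\E\big\|m(t,Z(t)\vee Z'(t))-m(t,Z(t)\wedge Z'(t))\big\|_1\le\frac1t\,\E\|Z(t)-Z'(t)\|_1+2\sqrt{\frac{n\,(\J_Z(t)+\J_{Z'}(t))}t}.
\end{equation}
The left side is at least $\E\|m(t,Z(t))-m(t,Z'(t))\|_1$.
\end{theorem}

The sample is read off from $Z(t)/t$, so the constant $1/t$ is exactly the one that causes no amplification of errors.

\begin{corollary}\label{cor:stab}
In the setting of Theorem~\ref{thm:lip}, let $0<s<T$ and put
\[
\delta(t)=\frac{\E\|Z(t)-Z'(t)\|_1}{nt},\qquad \mathcal E_Z^2=\frac1n\int_s^T\E|D(t)-m(t,Z(t))|^2\,\frac{dt}t.
\]
Then
\[
\delta(T)\le\delta(s)+4\sqrt{\frac{\J_Z(s)+\J_{Z'}(s)}{ns}}+3\sqrt{\log(T/s)}\,(\mathcal E_Z+\mathcal E_{Z'}).
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:lip}.

\subsection{Main Representation and Convergence Theorems}\label{sec:main}

\begin{theorem}\label{thm:structure}
Suppose that Assumptions~\ref{ass:stat} and~\ref{ass:tp} hold. There is a measurable function $\varphi(a,w)$, nondecreasing in $a\in[0,1]$, such that almost surely
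\begin{equation}\label{eq:structure}
X_i=\varphi(f_i,\theta^iW)\qquad\text{for all }i\in\Z^d.
\end{equation}
In particular, a pure target is a factor of the i.i.d.\ field $W$.
\end{theorem}

The proof is in Appendix~\ref{app:structure}. It uses no ergodicity, decay of correlations or Markov property.

We next discretize the backward process in a cube $\Lambda$. Let $m$ be the denoiser of $\nu_\Lambda$. If $\mu_\Lambda$ is itself totally positive, one may take $\nu_\Lambda=\mu_\Lambda$. Fix $0<t_0<T$ and $N\ge1$, and put $\ell=\log(T/t_0)$ and $t_k=t_0e^{k\ell/N}$. Given an estimate $\hat m$ of $m$, run
\begin{equation}\label{eq:scheme}
\hat Y_0=t_0f_\Lambda+W_\Lambda(t_0),\qquad
\hat Y_{k+1}=\hat Y_k+(t_{k+1}-t_k)\,\hat m(t_k,\hat Y_k)+W_\Lambda(t_{k+1})-W_\Lambda(t_k).
\end{equation}
The output $\hat X$ is $\hat Y_N/T$ clipped to $[0,1]^\Lambda$. After rescaling, the update is that of DDPM \cite{ho} with the posterior variance $\tilde\beta_k$. For a pure target with mean $a$, the initial law is $\N(t_0a\one,t_0I)$. As in \cite[condition (H)]{koike}, we measure the estimation error along the sampler.

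\begin{assumption}\label{ass:error}
For each $\Lambda$, the estimate $\hat m$ is measurable, takes values in $[0,1]^\Lambda$, and satisfies
\[
\frac1{nN}\sum_{k=0}^{N-1}\E\big|\hat m(t_k,\hat Y_k)-m(t_k,\hat Y_k)\big|^2\le\epsilon^2.
\]
\end{assumption}

\begin{theorem}\label{thm:sampler}
Under Assumptions~\ref{ass:stat}--\ref{ass:error}, the scheme \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:w2}
\limsup_{\Lambda}\frac1n\E|\hat X-X_\Lambda|^2\le10\sqrt{\omega(t_0)}+6\ell\Big(\frac1{\sqrt N}+\epsilon\Big)+\frac1{\sqrt T}.
\end{equation}
The same bound holds for $\limsup_\Lambda n^{-1}\mathcal W_2^2(\Law\hat X,\mu_\Lambda)$.
\end{theorem}

The proof is in Appendix~\ref{app:sampler}. The horizon, the number of steps and the per-site accuracy of the denoiser can thus all be chosen independently of the volume.

A \emph{sampler of finite range} produces a field $\hat X$ in which each $\hat X_i\in[0,1]$ is a function of independent noises placed at the sites within a fixed distance of $i$. Every diffusion sampler with finitely many steps and a denoiser of finite receptive field is of this form. A field has \emph{completely positive entropy} if each of its nonconstant finite-valued factors has positive entropy per site.

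\begin{corollary}\label{cor:equiv}
Under Assumptions~\ref{ass:stat} and~\ref{ass:tp}, the following are equivalent.
\begin{enumerate}[(i)]
\item $X$ is pure.
\item $X$ is a factor of i.i.d.
\item $X$ has completely positive entropy.
\item For every $\epsilon_0>0$, some sampler of finite range can be coupled with $X$ so that
\[
\limsup_\Lambda n^{-1}\E|\hat X_\Lambda-X_\Lambda|^2\le\epsilon_0.
\]
\end{enumerate}
When they hold, the sampler in (iv) can be taken to be \eqref{eq:scheme}, run independently on the tiles of a partition of $\Z^d$ into cubes. They hold whenever the tail $\sigma$-field of $X$ is trivial.
\end{corollary}

The proof is in Appendix~\ref{app:equiv}.

\begin{remark}\label{rmk:rate}
We have no rate for $\omega$ in general. If the marginals of $X$ are totally positive and $\chi=\sum_j\Cov(X_0,X_j)$ is finite, then $X$ is pure and $\omega(t)\le\frac12\sqrt{\chi t}$; see Appendix~\ref{app:chi}. Such a field is therefore Bernoulli. With the exact denoiser, $N=\mathcal O(\epsilon_0^{-2}\log^2((2+\chi)/\epsilon_0))$ steps bring \eqref{eq:w2} below $\epsilon_0\le1$. These statements count evaluations of the denoiser and do not address the cost of computing or learning it.
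\end{remark}

\subsection{Convergence for Gibbs States}\label{sec:gibbs}

Once neighboring sites interact, purity follows from ergodicity. For $j\ne0$, let $I_j$ be the event that the conditional law of $(X_0,X_j)$ given all other coordinates is not a product measure.

\begin{theorem}\label{thm:cross}
Under Assumptions~\ref{ass:stat} and~\ref{ass:tp}, we have $f_0=f_j$ almost surely on $I_j$. If, for some $j\ne0$, the shift $\theta^j$ is ergodic and $\Pp(I_j)>0$, then $X$ is a factor of i.i.d.
\end{theorem}

The proof is in Appendix~\ref{app:cross}. The hypothesis $\Pp(I_j)>0$ cannot be dropped; see Appendix~\ref{app:rotation}.

Now let $\rho$ be any probability measure on $[0,1]$ other than a point mass, and consider the formal weight
\begin{equation}\label{eq:gibbs}
\exp\Big(\sum_{\{i,k\}}\beta_{i-k}\,x_ix_k+\sum_{S}V_S(x_S)\Big)\prod_i\rho(dx_i).
\end{equation}
The couplings $\beta_j=\beta_{-j}\ge0$ are summable, and $\{j:\beta_j>0\}$ generates $\Z^d$. The terms $V_S$ are indexed by finite sets, are translation covariant, and satisfy $\sum_{S\ni0}\|V_S\|_\infty<\infty$. Each $V_S$ is supermodular, that is, $V_S(x\vee x')+V_S(x\wedge x')\ge V_S(x)+V_S(x')$. We call \eqref{eq:gibbs} a \emph{connected attractive interaction}. A Gibbs state is a law whose conditional distribution on each finite set, given the outside, is proportional to the factors of \eqref{eq:gibbs} that involve that set. The measure $\rho$ may have any number of wells, so many phases can coexist.

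\begin{theorem}\label{thm:gibbs}
For a connected attractive interaction, let $\nu_\Lambda$ be the finite-volume measure with free boundary condition. Every translation-invariant Gibbs state satisfies Assumption~\ref{ass:tp} with these $\nu_\Lambda$, and its phase is $f_i=\bar X$ for all $i$. Consequently:
\begin{enumerate}[(i)]
\item Every ergodic Gibbs state is a factor of i.i.d.
\item Two ergodic Gibbs states with the same mean are equal. If their means differ, the one with the larger mean stochastically dominates the other.
\item If $a$ is the mean of an ergodic Gibbs state, then the scheme \eqref{eq:scheme} with the denoiser of $\nu_\Lambda$, started from $\N(t_0a\one,t_0I)$, approximates that state with the error bound \eqref{eq:w2}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gibbs}.

\begin{remark}
In \cite{ww} the effect of the initial law decays exponentially with the horizon. Part (iii) shows the opposite behavior at coexistence. In Ornstein--Uhlenbeck units the initial mean is $e^{-r/2}a$ at horizon $r$. However large $r$ is, this small mean selects the state once the volume is large enough.
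\end{remark}

\begin{remark}
For the nearest-neighbor Ising model, the plus and minus states are the only ergodic states \cite{bodineau}, so (i) and (ii) are known there. Our proof needs no classification of the states. The factor in (i) cannot in general be made finitary, because phase coexistence rules this out \cite{vdbs}.
\end{remark}

\subsection{Convergence in Bayesian Inverse Problems}\label{sec:bayes}

Take an ergodic Gibbs state of a connected attractive interaction as the prior, and observe
\[
O_i=G(X_i)+\sigma\eta_i,\qquad i\in\Z^d.
\]
Here $G$ is any bounded measurable function, $\sigma>0$, and the $\eta_i$ are independent standard Gaussians, independent of $X$ and $B$. The posterior at a single site may have many modes. Define $M$, $f$, $W$ and $\omega$ as before, with $\sigma(O)$ added to every $\F_t$. Then $W$ is independent of $O$. Let $m$ be the denoiser of the posterior of $\nu_\Lambda$ given $O_\Lambda$.

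\begin{theorem}\label{thm:bayes}
In this setting $f=\E[X\mid O]$, and there is a measurable $\psi$ such that $X_i=\psi(\theta^iO,\theta^iW)$ almost surely for all $i$. Under Assumption~\ref{ass:error}, the conditional scheme \eqref{eq:scheme} satisfies \eqref{eq:w2}, with all expectations taken over $O$ as well.
\end{theorem}

So for every $G$ and every noise level, an exact posterior sample on the whole lattice is an equivariant function of the data and independent noise. The proof is in Appendix~\ref{app:bayes}.

\appendix
\section*{Appendix}
Section~\ref{app:proofs} contains the proofs. Section~\ref{app:examples} works out the two examples mentioned in the text.

\section{Proofs of Theorems}\label{app:proofs}

We use three standard facts.

\begin{enumerate}[(F1)]
\item If $\E_Pe^{\lambda g}\le e^{\lambda^2v/2}$ for all real $\lambda$, then $|\E_Qg|\le\sqrt{2v\KL(Q\|P)}$ for every $Q$. This is the Donsker--Varadhan inequality, optimized in $\lambda$.
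\item The mutual information between $X$ and $(Y_\Lambda(s))_{s\le t}$ is at most $nt/8$. This is the Gaussian channel bound, since $\Var X_i\le1/4$.
\item Let $\F_t^\Lambda=\sigma(Y_\Lambda(s):s\le t)$. For $t>0$ and bounded measurable $g$,
\[
\frac1n\sum_{i\in\Lambda}\E\Big(\E[g(\theta^iX)\mid\F_t^\Lambda]-\E[g(\theta^iX)\mid\F_t]\Big)^2\longrightarrow0.
\]
Indeed, fix a cube $\Delta$. All but $o(n)$ sites $i$ have $i+\Delta\subset\Lambda$. For these, stationarity bounds the summand by $\E(\E[g(X)|\F_t^\Delta]-\E[g(X)|\F_t])^2$, which tends to $0$ as $\Delta\uparrow\Z^d$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lip} and Corollary~\ref{cor:stab}}\label{app:lip}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Put $Z^\vee=Z\vee Z'$ and $Z^\wedge=Z\wedge Z'$. The difference $Z'-Z$ is Lipschitz in time and $Z^\vee=Z+(Z'-Z)_+$. By the chain rule, $Z^\vee$ and $Z^\wedge$ are trajectories, with drifts
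\[
(D^\vee_i,D^\wedge_i)=\begin{cases}(D_i,D_i')&\text{if }Z_i\ge Z_i',\\ (D_i',D_i)&\text{if }Z_i<Z_i'.\end{cases}
\]
Thus $|D^\vee|^2+|D^\wedge|^2=|D|^2+|D'|^2$. By \eqref{eq:order} and the second expression in \eqref{eq:action},
\begin{equation}\label{eq:submod}
\J_{Z^\vee}(t)+\J_{Z^\wedge}(t)\le\J_Z(t)+\J_{Z'}(t).
\end{equation}

Let $g(y)=\langle\one,m(t,y)-y/t\rangle$. If $y=t\xi+B(t)\sim p_t$, then $g(y)=-\E[\langle\one,B(t)\rangle\mid y]/t$. Jensen's inequality gives $\E_{p_t}e^{\lambda g}\le e^{\lambda^2n/(2t)}$. By (F1), \eqref{eq:entropy} and \eqref{eq:submod},
\[
\E g(Z^\vee(t))-\E g(Z^\wedge(t))\le\sqrt{\frac{2n}t}\Big(\sqrt{\J_{Z^\vee}(t)}+\sqrt{\J_{Z^\wedge}(t)}\Big)\le2\sqrt{\frac{n(\J_Z(t)+\J_{Z'}(t))}t}.
\]
This is \eqref{eq:lip}, because $\langle\one,Z^\vee-Z^\wedge\rangle=\|Z-Z'\|_1$ and $m(t,Z^\vee)\ge m(t,Z^\wedge)$. The last assertion holds because $m(t,Z)$ and $m(t,Z')$ both lie between these two vectors.
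\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stab}]
Let $\eta_Z(t)^2=n^{-1}\E|D(t)-m(t,Z(t))|^2$. The function $t\delta(t)$ is Lipschitz, and its derivative is at most $n^{-1}\E\|D(t)-D'(t)\|_1$ almost everywhere. Theorem~\ref{thm:lip} then gives
\[
t\,\delta'(t)\le2\sqrt{\frac{\J_Z(t)+\J_{Z'}(t)}{nt}}+\eta_Z(t)+\eta_{Z'}(t).
\]
Write $\J_Z(t)=\J_Z(s)+\frac n2\int_s^t\eta_Z^2$, and likewise for $Z'$. Use the subadditivity of the square root and integrate against $dt/t$. The values at $s$ contribute at most $4\sqrt{(\J_Z(s)+\J_{Z'}(s))/(ns)}$. By Fubini's theorem, $\int_s^Tt^{-2}\int_s^t\eta_Z^2\,dr\,dt\le\mathcal E_Z^2$. So by Cauchy--Schwarz the remaining terms of $Z$ contribute at most $(\sqrt2+1)\sqrt{\log(T/s)}\,\mathcal E_Z$. The same holds for $Z'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:phase}}\label{app:phase}

\begin{proof}
Condition on $X$. For each $t>0$, the field $f$ is a function of $(B(s))_{s\le t}$, so it is independent of the increments of $B$ after $t$. Letting $t\downarrow0$ shows that it is independent of $B$. Since it is a function of $B$, it is constant. Thus $f$ is a function of $X$.

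Let $S$ be finite. The law of $X$ given $\F_t$ is obtained from its law given the observations outside $S$ by the weight $\exp(\langle Y_S(t),x_S\rangle-t|x_S|^2/2)$. This weight tends to $1$ uniformly as $t\downarrow0$. Hence $f$ is a function of $(X_{S^c},B_{S^c})$. Taking the conditional expectation given $X$ shows that it is a function of $X_{S^c}$. As $S$ is arbitrary, $f$ is tail measurable.

By the law of large numbers, $\bar X$ is the limit of the cube averages of $Y(t)/t$ for every $t>0$. So it is $\F_{0+}$-measurable, and $\bar f=\E[\bar X\mid\F_{0+}]=\bar X$.

Finally, let $g_i=1\{f_i>a\}$ and write $H$ for Shannon entropy. Since $g$ is a function of $X$, (F2) gives
\[
H(g_\Lambda)\le\frac{nt}8+\sum_{i\in\Lambda}H(g_i\mid\F_t^\Lambda).
\]
The sum is $o(n)$ by (F3), because $g_i$ is $\F_t$-measurable. Divide by $n$, let $\Lambda\uparrow\Z^d$, and then let $t\downarrow0$.
\end{proof}

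\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

From now on $u$, $m$, $\Sigma$ and $\J$ refer to $\nu=\nu_\Lambda$. By \eqref{eq:backward}, $Y_\Lambda$ is a trajectory with drift $M_\Lambda$.

\begin{lemma}\label{lem:small}
For every $T>0$, $\J_{Y_\Lambda}(T)=o(n)$.
\end{lemma}

\begin{proof}
Let $m^*$ be the denoiser of $\mu_\Lambda$, so that $m^*(t,Y_\Lambda(t))=\E[X_\Lambda\mid\F_t^\Lambda]$. By orthogonality,
\begin{equation}\label{eq:pyth}
\E|M_\Lambda(t)-m(t,Y_\Lambda(t))|^2=\E|M_\Lambda(t)-m^*(t,Y_\Lambda(t))|^2+\E|(m^*-m)(t,Y_\Lambda(t))|^2.
\end{equation}
The integral over $[0,T]$ of the first term on the right is $o(n)$, by (F3) and dominated convergence. In their own filtrations, the observation processes for $\mu_\Lambda$ and $\nu_\Lambda$ are diffusions with drifts $m^*$ and $m$. By Girsanov's theorem, half the integral of the second term is the relative entropy of their path laws. By data processing this is at most $\KL(\mu_\Lambda\|\nu_\Lambda)=o(n)$.
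\end{proof}

In this subsection and in Appendix~\ref{app:cross} we pass to a subsequence of cubes along which \eqref{eq:pyth} is $o(n)$ for almost every $t$. We call such times $t$ \emph{good}.

\paragraph{Two copies with the same noise}
We use the coupling of Yamada and Watanabe \cite{yw}. Given $W$, let $Y'$ be conditionally independent of $Y$, with the same conditional law. Let $X'$, $M'$ and $f'$ be computed from $Y'$. The triple $(Y,Y',W)$ is shift invariant, and $Y'(t)=\int_0^tM'+W(t)$.

The increments of $W$ after $t$ are independent of $\F_t$. So the conditional law of $(Y(s))_{s\le t}$ given $W$ depends only on $(W(s))_{s\le t}$, and the same is true for $Y'$. It follows that $W$ is a Brownian motion for the joint filtration of $Y$ and $Y'$.

Since $f'$ is independent of $W$ and conditionally independent of $Y$ given $W$, it is independent of $Y$. Likewise $f$ is independent of $Y'$. With the convention $M(\infty)=X$, we get
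\begin{equation}\label{eq:condmean}
\E[M_0(t)-M_0'(t)\mid f,f']=f_0-f_0',\qquad 0<t\le\infty.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
\emph{Step 1: the mean distance is conserved.} Put
\[
\kappa(t)=\E|M_0(t)-M_0'(t)|,\qquad K(t)=\frac1t\int_0^t\kappa(s)\,ds,\qquad\kappa_0=\E|f_0-f_0'|.
\]
Apply Theorem~\ref{thm:lip} to $Y_\Lambda$ and $Y'_\Lambda$, divide by $n$, and use Lemma~\ref{lem:small} and stationarity. At every good time,
\begin{equation}\label{eq:chain}
\kappa(t)\le\frac1t\,\E|Y_0(t)-Y_0'(t)|\le K(t).
\end{equation}
Hence $K'=(\kappa-K)/t\le0$ almost everywhere, and $K(t)\le K(0+)=\kappa_0$. On the other hand, \eqref{eq:condmean} and Jensen's inequality give $\kappa(t)\ge\kappa_0$. So all three terms of \eqref{eq:chain} equal $\kappa_0$ at good times. Letting $t\to\infty$ gives $\kappa(\infty)=\kappa_0$ as well.

\emph{Step 2: the order is conserved at each site.} Equality in Jensen's inequality means that, given $(f,f')$, the variable $M_0(t)-M_0'(t)$ does not take both signs. By \eqref{eq:condmean} and stationarity, for $t$ good or infinite and for every $i$, almost surely
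\begin{equation}\label{eq:sign}
f_i\ge f_i'\quad\Longrightarrow\quad M_i(t)\ge M_i'(t).
\end{equation}
The same holds with the two copies exchanged. In particular, $f_0\ge f_0'$ implies $X_0\ge X_0'$.

\emph{Step 3: construction of $\varphi$.} Let $P_w$ be the conditional law of $(f_0,X_0)$ given $W=w$, and define
\[
\varphi(a,w)=\inf\{x\in\mathbb Q\cap[0,1]:\ P_w(f_0\le a,\ X_0>x)=0\}.
\]
This function is measurable and nondecreasing in $a$. Given $W$, the pairs $(f_0,X_0)$ and $(f_0',X_0')$ are independent with law $P_W$. So Step 2 gives $\varphi(f_0,W)\le X_0$ almost surely.

For the reverse inequality, fix $w$. Let $Q_w$ be the countable set formed by the rationals of $[0,1]$ and the discontinuities of $\varphi(\cdot,w)$. For each $a\in Q_w$ we have $X_0\le\varphi(a,w)$ $P_w$-almost surely on $\{f_0\le a\}$. The infimum over $a\in Q_w$ with $a\ge f_0$ gives $X_0\le\varphi(f_0,w)$. This proves \eqref{eq:structure} at the origin, and stationarity gives it at every site.
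\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}\label{app:sampler}

\begin{proof}
We enclose the scheme between two trajectories of small action and compare each with $Y_\Lambda$. The subscript $\Lambda$ is omitted. Let $e_k=\hat m(t_k,\hat Y_k)-m(t_k,\hat Y_k)$. Define $U(t)=tf+W(t)$ for $t\le t_0$, and on $[t_k,t_{k+1}]$ let
\[
dU(t)=\big[m(t,U(t))\vee m(t_k,U(t_k))+(e_k)_+\big]dt+dW(t).
\]
The drift is bounded and Lipschitz in $U(t)$, so $U$ is a well-defined trajectory. If $U(t_k)\ge\hat Y_k$, then by \eqref{eq:order} the drift on the next interval is at least $\hat m(t_k,\hat Y_k)$. Induction gives $U(T)\ge\hat Y_N$.

\emph{The initial segment.} We have $\E\|U(t_0)-Y(t_0)\|_1\le nt_0\,\omega(t_0)$. The function $u(t_0,\cdot)$ is $1$-Lipschitz for $\|\cdot\|_1$, and $\E|f|^2\le\E|M(t)|^2$ for all $t$. So the second expression in \eqref{eq:action} gives
\[
\J_U(t_0)\le\J_Y(t_0)+nt_0\,\omega(t_0).
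\]

\emph{The discretized segment.} Put $\xi(t)=m(t,U(t))$. On $[t_k,t_{k+1}]$ the drift of $U$ exceeds $\xi(t)$ by
\[
b(t)=(\xi(t_k)-\xi(t))_++(e_k)_+\ge0.
\]
Differentiating \eqref{eq:vhj} gives $\partial_tm+\frac12\Delta m+\Sigma m=0$. Hence $d\xi=\Sigma\,b\,dt+\Sigma\,dW$. Since $\Sigma$ and $b$ have nonnegative entries, each $\xi_i$ is a submartingale on $[t_0,T]$ with values in $[0,1]$. For $t\in[t_k,t_{k+1}]$ it follows that
\[
\E|\xi(t)-\xi(t_k)|^2\le\E|\xi(t)|^2-\E|\xi(t_k)|^2\le\E|\xi(t_{k+1})|^2-\E|\xi(t_k)|^2.
\]
The right sides sum to at most $n$, and each interval has $dt/t$-measure $\ell/N$. With $s=t_0$, Minkowski's inequality gives $\mathcal E_U\le\sqrt{\ell/N}+\epsilon\sqrt\ell$.

\emph{Conclusion.} By Lemma~\ref{lem:small}, both $\J_Y(t_0)/n$ and $\mathcal E_Y$ tend to $0$. Since $\omega\le\sqrt\omega$, Corollary~\ref{cor:stab} yields
\[
\limsup_\Lambda\frac{\E\|U(T)-Y(T)\|_1}{nT}\le5\sqrt{\omega(t_0)}+3\ell\,(N^{-1/2}+\epsilon).
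\]
Define $\underline U$ in the same way, with drift $m(t,\underline U(t))\wedge m(t_k,\underline U(t_k))-(-e_k)_+$. Then $\underline U(T)\le\hat Y_N$. Now $1-m_i(t,\underline U(t))$ is a submartingale, so the same bound holds for $\underline U$. Finally,
\[
|\hat X_i-X_i|^2\le|\hat X_i-X_i|\le\frac{|U_i(T)-Y_i(T)|+|\underline U_i(T)-Y_i(T)|+|B_i(T)|}T.
\]
Taking expectations and averaging over $i$ proves \eqref{eq:w2}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:equiv}}\label{app:equiv}

\begin{proof}
Theorem~\ref{thm:structure} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is classical \cite{ow}. If $X$ is not pure, then for some $a$ the field $(1\{f_i>a\})_i$ is nonconstant. By Proposition~\ref{prop:phase} it is a factor of $X$ with zero entropy. This proves (iii)$\Rightarrow$(i). The same proposition shows that a trivial tail implies (i).

For (i)$\Rightarrow$(iv), take $\hat m=m$. Choose $t_0$ and $T$, then $N$, and then one cube for which the error in Theorem~\ref{thm:sampler} is below $\epsilon_0$. Tile $\Z^d$ by translates of this cube, and run the shifted scheme on each tile with the noise $W$ of that tile. Since $f$ is deterministic, this is a sampler of finite range. By stationarity the error is the same on every tile.

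For (iv)$\Rightarrow$(i), let the sampler have range $r$ in the sup norm, and put $R=(2r+1)^d$. The lattice splits into $R$ classes, within each of which the $\hat X_i$ are independent. By the inequalities of H\"older and Hoeffding,
\[
\E\exp\big(\lambda\langle v,\hat X_\Lambda-\E\hat X_\Lambda\rangle\big)\le\exp(\lambda^2Rn/8)\qquad\text{for all }v\in\{-1,1\}^\Lambda,\ \lambda\in\R.
\]
Take $B$ independent of the coupled pair $(X,\hat X)$. Apply (F1) to the conditional law of $\hat X_\Lambda$ given $\F_t^\Lambda$, choosing $v$ to match the signs of the change in its mean. By (F2) and data processing, the relative entropy has mean at most $nt/8$. Hence
\[
\frac1n\E\big\|\E[\hat X_\Lambda\mid\F_t^\Lambda]-\E\hat X_\Lambda\big\|_1\le\frac{\sqrt{Rt}}4.
\]
Replacing $\hat X$ by $X$ and using (F3), we obtain $\E|M_0(t)-\E X_0|\le2\sqrt{\epsilon_0}+\sqrt{Rt}/4$. Let $t\downarrow0$ and then $\epsilon_0\downarrow0$.
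\end{proof}

\subsection{Proof of Theorem~\ref{thm:cross}}\label{app:cross}

We keep the two copies of Appendix~\ref{app:structure}. The next lemma is a strong maximum principle: two phases cannot cross between interacting sites.

\begin{lemma}\label{lem:cross}
Almost surely on $I_j$, we have $f_0\ge f_0'$ if and only if $f_j\ge f_j'$.
\end{lemma}

\begin{proof}
Let $E=\{f_0\ge f_0',\ f_j<f_j'\}$. By symmetry between the two sites, it suffices to show that $E\cap I_j$ is null. In Steps 1 and 2 we fix a good time $t$ and write $y=Y_\Lambda(t)$, $y'=Y'_\Lambda(t)$ and $m(\cdot)=m(t,\cdot)$. Let $\mathbf e_k$ be the $k$-th coordinate vector.

\emph{Step 1: the response to a local field.} For $\lambda\in[0,t]$ define
\[
\Psi_i(\lambda)=\frac{\E[X_ie^{\lambda X_{i+j}}\mid\F_t]}{\E[e^{\lambda X_{i+j}}\mid\F_t]}.
\]
We claim that, summing over the sites with $i,i+j\in\Lambda$,
\begin{equation}\label{eq:response}
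\frac1n\sum_i\E\sup_{0\le\lambda\le t}\big|m_i(y+\lambda\mathbf e_{i+j})-\Psi_i(\lambda)\big|\longrightarrow0.
\end{equation}
Both functions of $\lambda$ are $1$-Lipschitz, as their derivatives are covariances of variables in $[0,1]$. So it suffices to treat a fixed $\lambda$.

The quantity $m^*_i(y+\lambda\mathbf e_{i+j})$ is the ratio defining $\Psi_i(\lambda)$, with $\F_t^\Lambda$ in place of $\F_t$. The denominators are at least $1$, so (F3) proves the claim for $m^*$. To pass to $m$, note that shifting $B_{i+j}(t)$ by $\lambda$ has a likelihood ratio with second moment $e^{\lambda^2/t}$. By Cauchy--Schwarz,
\[
\E|(m_i-m_i^*)(y+\lambda\mathbf e_{i+j})|\le e^{\lambda^2/(2t)}\big(\E|(m_i-m_i^*)(y)|^2\big)^{1/2}.
\]
The average of the right side tends to $0$ because $t$ is good. This proves \eqref{eq:response}.

\emph{Step 2: on $E$ the posterior covariance vanishes.} Put
\[
r_i=m_i(y\vee y')-m_i(y\wedge y')-|m_i(y)-m_i(y')|\ \ge\ m_i(y\vee y')-m_i(y)\vee m_i(y')\ \ge\ 0.
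\]
Theorem~\ref{thm:lip}, Lemma~\ref{lem:small} and the equality in \eqref{eq:chain} give $n^{-1}\sum_i\E r_i\to0$. Let $\lambda_i=(Y'_{i+j}(t)-Y_{i+j}(t))_+$, which is at most $t$. For $0\le\lambda\le\lambda_i$ we have $y\le y+\lambda\mathbf e_{i+j}\le y\vee y'$, and therefore
\[
0\le m_i(y+\lambda\mathbf e_{i+j})-m_i(y)\le r_i+(m_i(y')-m_i(y))_+.
\]
By \eqref{eq:response}, the average over $i$ of
\[
\E\Big(\sup_{0\le\lambda\le\lambda_i}|\Psi_i(\lambda)-\Psi_i(0)|-(M_i'(t)-M_i(t))_+\Big)_+
\]
tends to $0$. This expectation does not depend on $i$ or $\Lambda$, so it is zero.

On $E$, \eqref{eq:sign} gives $M_0(t)\ge M_0'(t)$, so $\Psi_0$ is constant on $[0,\lambda_0]$. Also on $E$, the difference $M_j'(s)-M_j(s)$ is nonnegative for almost every $s$, and it has a positive limit as $s\downarrow0$. Its integral over $[0,t]$ is $\lambda_0$, so $\lambda_0>0$. Thus, almost surely on $E$,
\begin{equation}\label{eq:cov0}
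\Cov(X_0,X_j\mid\F_t)=\frac{d\Psi_0}{d\lambda}(0)=0.
\end{equation}
The covariance is a function of $Y$, so \eqref{eq:cov0} holds almost surely on $E_*=\{\Pp(E\mid Y)>0\}$. This event contains $E$ up to a null set. Since $f'$ is independent of $Y$, the event $E_*$ is determined by $f$, and hence by $X$.

\emph{Step 3: conditional independence.} Let $\mathcal H_t$ be generated by the observations up to time $t$ at the sites other than $0$ and $j$. Let $\pi_t$ be the law of $(X_0,X_j)$ given $\mathcal H_t$, and put
\[
L_t(z)=\log\int_{[0,1]^2}e^{\langle z,x\rangle-t|x|^2/2}\,\pi_t(dx).
\]
By Bayes' formula, the covariance in \eqref{eq:cov0} equals $\partial_1\partial_2L_t(Y_0(t),Y_j(t))$. Given $X$ and $\mathcal H_t$, both $E_*$ and $L_t$ are fixed, while $(Y_0(t),Y_j(t))$ has a positive density on $\R^2$. So on $E_*$ the continuous function $\partial_1\partial_2L_t$ vanishes identically. The Laplace transform $e^{L_t}$ then factorizes, and $\pi_t$ is a product measure.

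Let $t\to\infty$ along a sequence of good times. By martingale convergence, $\pi_t$ converges weakly almost surely to the law of $(X_0,X_j)$ given all other coordinates. A weak limit of product measures is a product measure. Hence $E_*\cap I_j$ is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Let $F$ be the distribution function of $f_0$. It is positive and injective on a set of full measure for the law of $f_0$. Recall that $f'$ is independent of $X$. Fix a typical value of $X$ in $I_j$, and put $a=f_0$ and $b=f_j$. By Lemma~\ref{lem:cross} and Fubini's theorem,
\[
\{f_0'\le a\}=\{f_j'\le b\}\quad\text{up to a null set.}
\]
So $F(a)=F(b)$, and hence $a=b$. This is the first assertion.

It also shows that the event $\{f_0'\le a\}$ is invariant under $\theta^j$. If $\theta^j$ is ergodic, then $F(a)>0$ forces $\Pp(f_0'\le a)=1$. The field $1-X$ satisfies the same assumptions, has phase $1-f$, and has the same event $I_j$. So also $\Pp(f_0'\ge a)=1$. If $\Pp(I_j)>0$, such an $a$ exists. Then $X$ is pure, and Theorem~\ref{thm:structure} applies.
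\end{proof}

\subsection{Proof of Theorem~\ref{thm:gibbs}}\label{app:gibbs}

\begin{proof}
The log-density of $\nu_\Lambda$ with respect to $\rho^{\otimes\Lambda}$ is supermodular, so $\nu_\Lambda$ is totally positive. Let $b_\Lambda$ be the sum of the sup norms of the terms in the exponent of \eqref{eq:gibbs} that involve both $\Lambda$ and $\Lambda^c$. Summability gives $b_\Lambda=o(n)$. For any Gibbs state, the conditional law in $\Lambda$ given the outside has density at most $e^{2b_\Lambda}$ with respect to $\nu_\Lambda$. So does $\mu_\Lambda$, and Assumption~\ref{ass:tp} follows.

Suppose $\beta_j>0$. The conditional log-density of $(X_0,X_j)$ with respect to $\rho\otimes\rho$ is $\beta_jx_0x_j$ plus a bounded supermodular function. Its mixed difference over a rectangle with $x_0>x_0'$ and $x_j>x_j'$ is strictly positive. Such rectangles have positive $\rho^{\otimes4}$-measure, because $\rho$ is not a point mass. For a product measure the mixed difference would vanish almost everywhere. Hence $\Pp(I_j)=1$, and Theorem~\ref{thm:cross} gives $f_0=f_j$.

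These $j$ generate $\Z^d$, so $f$ is constant in space. By Proposition~\ref{prop:phase}, $f_i=\bar X$. An ergodic state is therefore pure, and (i) and (iii) follow from Theorems~\ref{thm:structure} and~\ref{thm:sampler}.

For (ii), let $\mu^1,\mu^2$ be ergodic Gibbs states with means $a_1\le a_2$. Their equal mixture is a translation-invariant Gibbs state. Under it, $X_i=\varphi(\bar X,\theta^iW)$ with $W$ independent of $\bar X$. If $a_1=a_2$, the mixture is a factor of i.i.d. It is then ergodic, which forces $\mu^1=\mu^2$. If $a_1<a_2$, conditioning on $\bar X=a_k$ shows that $\mu^k$ is the law of $(\varphi(a_k,\theta^iW))_i$. Since $\varphi$ is nondecreasing in its first argument, this is a monotone coupling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

\begin{proof}
We repeat the preceding arguments with $O$ known at time $0$, and list the changes. Add $\sigma(O_\Lambda)$ to $\F_t^\Lambda$, and add $\sigma(O)$ to $\mathcal H_t$. Then (F3) holds with the same proof. The proof of Proposition~\ref{prop:phase} shows that $f$ is a function of $(X,O)$ and that $\bar f=\bar X$.

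Let $\mu^O_\Lambda$ and $\nu^O_\Lambda$ be the posteriors of $\mu_\Lambda$ and $\nu_\Lambda$ given $O_\Lambda$. The likelihood is a product over sites, so $\nu_\Lambda^O$ is totally positive. By the chain rule for relative entropy,
\[
\E\KL(\mu_\Lambda^O\,\|\,\nu_\Lambda^O)\le\KL(\mu_\Lambda\,\|\,\nu_\Lambda)=o(n).
\]
Hence Lemma~\ref{lem:small} holds, with $m^*$ the denoiser of $\mu^O_\Lambda$ and with the action averaged over $O$. Theorem~\ref{thm:lip} and Corollary~\ref{cor:stab} hold conditionally on $O$. By concavity of the square root they also hold after averaging over $O$. The proof in Appendix~\ref{app:sampler} now gives \eqref{eq:w2}.

Take $Y'$ conditionally independent of $Y$ given $(O,W)$, with the same conditional law. As before, $W$ is a Brownian motion for the joint filtration. Now $f'$ is conditionally independent of $Y$ given $O$, and \eqref{eq:condmean} holds with $O$ added to the conditioning. Steps 1 and 2 in the proof of Theorem~\ref{thm:structure} are unchanged and give \eqref{eq:sign}.

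In Lemma~\ref{lem:cross}, put $E_*=\{\Pp(E\mid Y,O)>0\}$. This event is determined by $(X,O)$, and in Step 3 we condition on $(X,O)$ and $\mathcal H_t$. The limit of $\pi_t$ is the two-site Gibbs kernel multiplied by a positive likelihood at each of the two sites. When $\beta_j>0$ it is never a product measure. So $f_0\ge f_0'$ if and only if $f_j\ge f_j'$, for every such $j$.

These $j$ generate $\Z^d$. Hence almost surely either $f\ge f'$ at every site or $f<f'$ at every site. Averaging over cubes and using the ergodicity of the prior,
\[
\E|f_0-f_0'|=\E|\bar f-\bar f'|=\E|\bar X-\bar X'|=0.
\]
Since $f$ and $f'$ are conditionally independent given $O$, the phase is a function of $O$. Thus $f=\E[X\mid O]$. By \eqref{eq:sign} we also have $X=X'$. These two fields are conditionally independent given $(O,W)$, so $X_0=\psi(O,W)$ for some measurable $\psi$. Stationarity completes the proof.
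\end{proof}

\section{Examples}\label{app:examples}

\subsection{Finite susceptibility}\label{app:chi}

Suppose that the marginals are totally positive, and take $\nu_\Lambda=\mu_\Lambda$. The process $m(t,Y_\Lambda(t))$ is a martingale with covariation $\int_0^t\Sigma^2ds$, where $\Sigma$ is evaluated along $Y_\Lambda$. The entries of $\Sigma$ lie in $[0,1/4]$. By the law of total covariance,
\[
\E\Sigma_{0j}(t)=\Cov(X_0,X_j)-\E\int_0^t(\Sigma^2)_{0j}\,ds\le\Cov(X_0,X_j).
\]
Therefore
\[
\Var m_0(t,Y_\Lambda(t))=\E\int_0^t\sum_j\Sigma_{0j}^2\,ds\le\frac{\chi t}4.
\]
Letting $\Lambda\uparrow\Z^d$ gives $\Var M_0(t)\le\chi t/4$. So $X$ is pure and $\omega(t)\le\frac12\sqrt{\chi t}$. The step count in Remark~\ref{rmk:rate} follows by taking $t_0$ of order $\epsilon_0^4/(2+\chi)$ and $T$ of order $\epsilon_0^{-2}$.

\subsection{An ergodic target that is not pure}\label{app:rotation}

Let $d=1$, let $\alpha$ be irrational, and let $\zeta$ be uniform on $[0,1)$. Set $X_i=1$ if the fractional part of $\zeta+i\alpha$ is below $1/2$, and $X_i=0$ otherwise. Every nonzero shift is ergodic. The entropy is zero, so $X$ is not a factor of i.i.d.

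Nevertheless Assumption~\ref{ass:tp} holds. For suitable integers $q\ge1$, the probability $p=\Pp(X_0\ne X_q)$ is arbitrarily small. Let $\nu_\Lambda$ be the law of independent symmetric two-state Markov chains along the residue classes modulo $q$, with flip probability $p\le1/2$. This law is totally positive, and
\[
\KL(\mu_\Lambda\,\|\,\nu_\Lambda)\le-\E\log\nu_\Lambda(X_\Lambda)\le q\log2+n\big(-p\log p-(1-p)\log(1-p)\big).
\]
Letting $p\to0$ slowly as $n$ grows makes this $o(n)$. Thus Theorem~\ref{thm:cross} needs its hypothesis on $I_j$. We do not know whether such an example exists with exactly totally positive marginals.

\end{document}
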